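\documentclass{article}
\title{$A$-Hypergeometric Distributions \\ and the Degree of the Moment Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amssymb,amsmath,amsthm}
\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\N{\mathbb{N}}
\newcommand\PP{\mathbb{P}}
\newcommand\A{{\bar A}}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

Abstract:
We count the complex solutions of the conditional likelihood equations of an
$A$-hypergeometric distribution with marginal sums $k\beta$. Here the columns of $A$ are
distinct and linearly dependent, and $\beta$ is interior to their cone.
As $k\to\infty$, the degree of the moment map is asymptotic to the normalized volume
of the transportation polytope in three cases: two-way contingency tables,
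configurations that are not dual defective, and connected configurations with $\beta$
outside an algebraic hypersurface.
In these cases the solutions have a limit distribution, for data away from a set of
codimension two. Moreover, for large $k$ the inverse of the moment map, which gives the
conditional maximum likelihood estimate, cannot be expressed by radicals and algebraic
functions of bounded degree.
The proof extends the asymptotic equivalence of the moment map and iterative proportional
scaling to almost all complex odds ratios.

\section{Introduction} \label{sec:intro}

Let $A=(a_1,\ldots,a_n)$ be a $d\times n$ integer matrix whose columns generate $\Z^d$
and whose row space contains $(1,\ldots,1)$. Put $\N=\{0,1,2,\ldots\}$.
For $\beta\in\N A$, the $A$-hypergeometric polynomial is
$$ Z(\beta;p)=\sum_{u\in\N^n,\ Au=\beta}\frac{p^u}{u!}. $$
For positive $p$, it normalizes the law of independent Poisson counts $U_j$ with means $p_j$,
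conditioned on $AU=\beta$. The vector of expectations
$$ E[U_j]=p_j\frac{\partial}{\partial p_j}\log Z(\beta;p) $$
depends only on $r=n-d$ generalized odds ratios. As a function of them it is
called the {\it moment map}.

Takayama, Kuriki and Takemura \cite{TKT} proved that the moment map sends the positive
odds ratios bijectively onto the relative interior of the Newton polytope of $Z$, when this
polytope has dimension $r$. The inverse map is the conditional maximum likelihood
estimate (MLE). They also proved that, for marginal sums $k\beta$ with $k\to\infty$,
the vector $E[U]/k$ tends to the output of iterative proportional scaling (IPS).
They compute the inverse by an iteration started from this approximation.
The output of IPS is an algebraic function whose degree does not depend on $k$,
and its inverse is a monomial map. We ask how complicated the exact inverse is:
what is its algebraic degree, and can a formula replace the iteration?

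This degree is the maximum likelihood degree \cite{CHKS} of the toric model whose states
are the tables $u$ and whose weights are $1/u!$.
For generic weights it would be the normalized volume of the Newton polytope,
but special weights can lower it as far as one \cite{ABB}, \cite{bernstein}.
The weights $1/u!$ are special. Already for $4\times4$ tables with equal margins they violate
the genericity condition for every $k$, so the known results give only an upper bound.
We show that this bound is asymptotically attained.

In section \ref{sec:degree} we state the main result, Theorem \ref{th:main}.
It assumes that the columns are distinct, $r\ge1$, and $\beta$ is interior.
It covers all two-way tables and all configurations that are not dual defective.
For the other connected configurations it covers the $\beta$ outside a hypersurface.
In section \ref{sec:classical} we compute the degree exactly for tables with two rows,
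that is, for Lauricella polynomials.
In section \ref{sec:complex} we show that for almost all complex odds ratios $E[U]/k$
converges to a complex solution of the IPS equations (Theorem \ref{th:complex}).
This also produces the limit distribution of the solutions.
In section \ref{sec:branches} we prove that, in the three cases above, the solutions of the
IPS equations are linearly independent over $\Q$.
In section \ref{sec:count} we deduce Theorem \ref{th:main} by comparing $Z$, at scale $1/k$,
with exponential sums.
In section \ref{sec:galois} we show that the Galois group of the conditional MLE involves
alternating groups of unbounded degree (Theorem \ref{th:galois}).

\section{Degree and Transportation Polytope} \label{sec:degree}

Throughout, the columns of $A$ are distinct and $r\ge1$.
We fix $\beta=Au_0$, $u_0\in\N^n$, in the interior of $\R_{\ge0}A$, and let $N$ be the sum of the
entries of $u_0$.
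Let $\A$ be an $r\times n$ matrix whose rows are a basis of $\Z^n\cap{\rm Ker}\,A$.
The generalized odds ratios are $z=p^{\A}=e^\lambda$. They range over the torus $T=(\C^*)^r$,
and we write $\theta=\partial/\partial\lambda$.
The transportation polytope and its normalized volume are
$$ P=\{y\in\R^r \,|\, u_0+\A^Ty\ge0\},\qquad V=r!\,{\rm vol}(P)>0. $$
Define
$$ Y_k(z)=(kN)!\,p^{-ku_0}Z(k\beta;p)=\sum_{w\in kP\cap\Z^r}\frac{(kN)!}{(ku_0+\A^Tw)!}\,z^w . $$
For the marginal sums $k\beta$ we have $E[U]/k=u_0+\A^T(\theta Y_k/kY_k)$.
We therefore identify the moment map with the rational map
$$ M_k=[\,Y_k:\theta Y_k/k\,]\ :\ T\dashrightarrow\PP^r . $$
Let $D_k$ be its degree, with $D_k=0$ if it is not dominant.
A solution of $M_k(z)=\eta$ is called {\it simple} if $(Y_k,\theta Y_k)\ne0$ at $z$
and $M_k$ is locally biholomorphic there.

\begin{proposition} \label{prop:upper}
Every fiber of $M_k$ has at most $D_k$ simple points, and $D_k\le Vk^r$.
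Suppose that the Newton polytope of $Y_k$ is $kP$. Then $D_k=Vk^r$ if and only if
no face polynomial of $Y_k$, including $Y_k$ itself, has a singular zero in $T$.
\end{proposition}

{\it Proof}\/.
Simple solutions persist when $\eta$ is perturbed.
The other assertions follow from Bernstein's theorem and his criterion for equality
\cite{bernstein}, applied to $\theta Y_k=k\eta Y_k$ with generic $\eta\in\C^r$.
Indeed, for such $\eta$ the solutions of a proper face system are exactly the singular zeros
of the face polynomial. See also \cite{ABB}.
\qed

\medskip
Let $X_z\subset\PP^{n-1}$ be the closure of $\{(p_jx^{a_j})_j \,|\, x\in(\C^*)^d\}$.
It depends only on $z=p^\A$.
We say that $A$ is {\it not dual defective} if the dual variety of $X_1$ is a hypersurface \cite{GKZ}.
We call $A$ {\it connected} if its columns cannot be divided into two nonempty sets that span
complementary subspaces.

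\begin{theorem} \label{th:main}
Assume one of the following.
\begin{enumerate}
\item[{\rm (a)}] $A$ is the configuration of $\ell_1\times\ell_2$ contingency tables with fixed row
and column sums, $2\le\ell_1\le\ell_2$.
\item[{\rm (b)}] $A$ is not dual defective.
\item[{\rm (c)}] $A$ is connected, and $\beta$ lies outside a certain algebraic hypersurface
which depends only on $A$.
\end{enumerate}
Then
$$ \lim_{k\to\infty} D_k/k^r=V. $$
More precisely, there are a measure $\mu$ of mass $V$ on $T$ and a finite union
${\cal E}\subset\PP^r$ of linear subspaces of codimension at least two, with the following property.
Let $\eta_k\to\eta\notin{\cal E}$, and let $\Sigma_k$ be the set of simple solutions of $M_k(z)=\eta_k$.
Then
$$ \frac{\#\Sigma_k}{k^r}\to V,\qquad \frac1{k^r}\sum_{z\in\Sigma_k}\delta_z\to\mu\ \mbox{ weakly}. $$
In case {\rm (c)} the set ${\cal E}$ is empty.
\end{theorem}

The proof is completed in section \ref{sec:count}.
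The points $\eta_k$ need not be generic, so they may come from observed integer tables.

\begin{example}\rm \label{ex:birkhoff}
For square tables with all marginal sums equal to $k$, $P$ is the Birkhoff polytope.
We obtain $D_k\sim3k^4$ for $3\times3$ tables and $D_k\sim352k^9$ for $4\times4$ tables.
In the second case, the tables consisting of two diagonal $2\times2$ blocks form a face.
Its polynomial is a product of two polynomials in separate odds ratios, so it has singular zeros.
Hence $D_k<352k^9$ for every $k$.
\end{example}

{\it Remark} 1.
An arbitrary configuration reduces to case (c).
If $a_i=a_j$, then $Z$ depends on $p_i,p_j$ only through $p_i+p_j$, and $E[U_i]/E[U_j]=p_i/p_j$.
So merging equal columns does not change the degree.
If the merged configuration is not connected, $Z$ is a product over the components and the degrees multiply.
Thus, for $\beta$ outside a hypersurface, $D_k$ is asymptotic to the product of the normalized volumes
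of the transportation polytopes of the components.
This is smaller than the normalized volume of their product as soon as two of them have positive dimension.
Hence connectedness cannot be omitted from (c).

\section{Classical Hypergeometric Polynomials} \label{sec:classical}

For tables with two rows, $Z$ is a mon omial multiple of a Lauricella polynomial $F_D$
\cite[section 3]{TKT}. Here an elementary argument gives the degree exactly.

\begin{theorem} \label{th:lauricella}
Consider $2\times\ell$ tables, $\ell\ge2$, with positive column sums $c_1,\ldots,c_\ell$
and first row sum $b$, where $0<b<\sum c_j$. The degree of the moment map is
$$ \sum_{S\subset\{1,\ldots,\ell\}}(-1)^{\#S}\max\Bigl(0,\ b-\sum_{j\in S}c_j\Bigr)^{\ell-1}. $$
\end{theorem}

{\it Proof}\/.
By inclusion and exclusion, this sum is the normalized volume of the Newton polytope
$\{0\le\eta_j\le c_j,\ \sum\eta_j=b\}$.
Normalize the second row of $p$ to be $(1,\ldots,1)$.
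Up to a constant, $Z$ is the coefficient of $t^b$ in $Q=\prod(1+p_jt)^{c_j}$.
Each face polynomial other than a monomial is a monomial times a polynomial of the same type.
By Proposition \ref{prop:upper}, it suffices to show that the derivatives $\partial Z/\partial p_j$
have no common zero with all $p_j\ne0$.

Suppose they have one, and let the $p_j$ take $s$ distinct values there.
Let $\Pi$ be the product of the $s$ distinct factors $1+p_jt$, and write $Q/\Pi=\sum q_it^i$.
The coefficient of $t^{b-1}$ in each $Q/(1+p_jt)$ vanishes.
The polynomials $\Pi/(1+p_jt)$ span all polynomials of degree less than $s$, so
$q_{b-s}=\cdots=q_{b-1}=0$.
We have $\Pi\cdot(Q/\Pi)'=\Xi\cdot(Q/\Pi)$ for a polynomial $\Xi$ of degree less than $s$.
This expresses $iq_i$ linearly in $q_{i-1},\ldots,q_{i-s}$.
Hence $q_i=0$ for all $i\ge b-s$. But $Q/\Pi$ has degree $\sum c_j-s>b-s$.
\qed

\begin{example}\rm
Example 2 of \cite{TKT} has row sums $(21,7)$ and column sums $(12,5,11)$.
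Exchanging the rows, we find that its moment map has degree $7^2-2^2=45$.
\end{example}

\section{Complex Odds Ratios and IPS} \label{sec:complex}

For positive $z$, the output of IPS is the unique positive solution of
\begin{equation} \label{eq:ips}
 Am=\beta,\qquad m^\A=z,\qquad m\in(\C^*)^n .
\end{equation}
We now consider all solutions, and write $m=u_0+\A^Ty$.
For $w\in\Z^r$, decompose $g=\A^Tw$ into positive and negative parts and put
$$ b_w(z,y)=m^{g^+}-z^wm^{g^-}. $$
Choose finitely many $w$ such that these binomials in $m$ generate the ideal of $X_z$.
Every point of $X_z$ is supported on a face of $A$, and $\beta$ is interior.
So the common zeros of the $b_w$ are exactly the solutions of (\ref{eq:ips}).

The parts of the $b_w$ of degree $|g^+|$ in $y$ define $X_z\cap\PP({\rm Ker}\,A)$.
This set is empty for $z$ in a nonempty Zariski open set $T'$, the set where the principal
$A$-determinant does not vanish \cite{GKZ}.
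Let $T^\circ\subset T'$ be the nonempty Zariski open set over which all solutions have multiplicity one.
Over $T^\circ$ the solutions form a finite covering, of degree $R$ say.
It is connected, being Zariski open in the $y$-space.
Denote its local branches by $m^{(i)}=u_0+\A^Ty_i$, $1\le i\le R$, and put $v_i=N^N/(m^{(i)})^{u_0}$.
Since the entries of $m^{(i)}$ have constant sum, differentiation of (\ref{eq:ips}) gives
\begin{equation} \label{eq:dlogv}
 d\log v_i=y_i\cdot d\lambda .
\end{equation}

We normalize $dd^c$ so that $dd^c\log|t|=\delta_0$ on $\C$.
For standard facts on plurisubharmonic functions and currents we refer to \cite{BT}, \cite{demailly}.

\begin{theorem} \label{th:complex}
There is a plurisubharmonic function $\phi$ on $T$ with the following properties.
None of {\rm (a), (b), (c)} is assumed.
\begin{enumerate}
\item $k^{-1}\log|Y_k|\to\phi$ in $L^1_{\rm loc}$. Hence the zero divisors of $Y_k$, divided by $k$,
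converge to $dd^c\phi$.
\item For $z$ in a dense open semialgebraic subset $\Omega$ of $T^\circ$, exactly one branch satisfies
$\log|v_i|=\phi(z)$, and $E[U]/k\to m^{(i)}$.
\item The difference $\phi(z)-\max_{y\in P}y\cdot\log|z|$ is bounded on $T$.
The measure $\mu=(dd^c\phi)^r$ has mass $V$ and gives no mass to proper analytic subsets of balls.
\end{enumerate}
\end{theorem}

The measure $\mu$ is the one in Theorem \ref{th:main}.
We first split $Y_k$ locally into one piece for each branch.

\begin{lemma} \label{lm:normal}
On a small ball around any point of $T^\circ$, there are polynomials $L_i(z,y)$ in $y$,
with holomorphic coefficients, such that the vectors
$c=c^{(k)}=(L_i(z,\theta/k)Y_k)_{i=1}^R$ vanish nowhere for large $k$ and satisfy uniformly
\begin{align}
 (\theta/k)^\alpha Y_k&=\sum_i y_i^\alpha c_i+O(\|c\|/k)\quad\mbox{for each }\alpha\in\N^r, \label{eq:n1}\\
 \theta c_i&=k\,y_ic_i+O(\|c\|), \label{eq:n2}\\
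 c_i^{(k)}&=v_ic_i^{(k-1)}+O(\|c^{(k-1)}\|/k). \label{eq:n3}
\end{align}
Here the coefficients of an operator are written to the left of $\theta$.
\end{lemma}

{\it Proof}\/.
Put $\vartheta=ku_0+\A^T\theta$ and $[x]_g=\prod_jx_j(x_j-1)\cdots(x_j-g_j+1)$.
Comparison of coefficients gives the $A$-hypergeometric equations and a contiguity relation:
\begin{equation} \label{eq:gkz}
 [\vartheta]_{g^+}Y_k=z^w[\vartheta]_{g^-}Y_k,\qquad Y_{k-1}=\frac{[\vartheta]_{u_0}}{[kN]_N}Y_k .
\end{equation}
The first equation reads $(b_w+k^{-1}e_w)(z,\theta/k)Y_k=0$, where $e_w$ is polynomial in $1/k$
and has degree less than $|g^+|$ in $y$.

By the Nullstellensatz, near a point of $T'$ all monomials in $y$ of some degree $s$ are combinations
of the top degree parts of the $b_w$, with coefficients holomorphic in $z$.
Put $F_k=((\theta/k)^\alpha Y_k)_{|\alpha|<s}$.
Moving $\theta/k$ past a function of $z$ produces only terms of lower order with a factor $1/k$.
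It follows that every $(\theta/k)^\alpha Y_k$ is a combination of the entries of $F_k$
with coefficients bounded uniformly in $k$.
In particular $\|\theta F_k\|=O(k\|F_k\|)$, so $F_k$ vanishes nowhere.

Near a point of $T^\circ$, a polynomial $q(z,y)$ that vanishes on all branches belongs to the ideal
of the $b_w$. Therefore
\begin{equation} \label{eq:small}
 q(z,\theta/k)Y_k=O(\|F_k\|/k).
\end{equation}
Choose interpolation polynomials with $L_i(z,y_j)=\delta_{ij}$.
Applying (\ref{eq:small}) to $y^\alpha-\sum y_i^\alpha L_i$ shows that $\|F_k\|$ and $\|c\|$ are comparable
for large $k$, and gives (\ref{eq:n1}).
Applying it to the entries of $(y-y_i)L_i$ gives (\ref{eq:n2}).
Finally apply it to $(m^{u_0}/N^N-1/v_i)L_i$.
With the second equation of (\ref{eq:gkz}), this gives $c_i^{(k-1)}=c_i^{(k)}/v_i+O(\|c^{(k)}\|/k)$,
and hence (\ref{eq:n3}).
\qed

\medskip
{\it Proof of Theorem \ref{th:complex}}\/.
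Fix $z\in T^\circ$. We apply the classical Poincar\'e--Perron argument to (\ref{eq:n3}).
Take a number strictly between two consecutive values of $|v_i|$.
Split $c^{(k)}=(c',c'')$ according as $|v_i|$ is above or below it, and put $\varrho_k=\|c'\|/\|c''\|$.
There is $\kappa>1$ such that, for each $\varepsilon>0$ and all large $k$,
the inequality $\varrho_{k-1}\ge\varepsilon$ implies $\varrho_k\ge\min(\kappa\varrho_{k-1},1/\varepsilon)$.
So $\varrho_k$ tends to $0$ or to $\infty$.
Consequently $c^{(k)}/\|c^{(k)}\|$ concentrates on the indices for which $|v_i|$ has one particular value.
Call this value $e^{\phi(z)}$. Then
\begin{equation} \label{eq:unif}
 k^{-1}\log\|c^{(k)}\|\to\phi .
\end{equation}
By (\ref{eq:n2}) these functions are uniformly Lipschitz.
Hence the convergence is locally uniform and $\phi$ is continuous.

The functions $\Phi_k(p)=k^{-1}\log|(kN)!Z(k\beta;p)|$ are plurisubharmonic on $\C^n$.
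They are at most $N\log\sum|p_j|$ and are non-negative at $(1,\ldots,1)$.
So they are relatively compact in $L^1_{\rm loc}$.
On $(\C^*)^n$, a limit $\Phi$ has the form $u_0\cdot\log|p|+\phi'(z)$.
On $T^\circ$, equation (\ref{eq:n1}) gives $\phi'\le\phi$.
Cauchy's estimates bound $\|c\|$ by a constant times the maximum of $|Y_k|$ on any fixed small ball,
so Hartogs' lemma gives $\phi\le\phi'$.
Thus the limit $\Phi$ is unique, and item 1 follows.

Let $\Omega\subset T^\circ$ be the set where the $|v_i|$ are distinct.
It is dense by (\ref{eq:dlogv}), because the $y_i$ are distinct.
At its points $c^{(k)}$ concentrates on one index, and (\ref{eq:n1}) gives item 2.

For item 3, we show that $\Phi$ is locally bounded on the open set
$$ {\cal X}=\{p\in\C^n \,|\, \beta\mbox{ lies in the cone of the }a_j\mbox{ with }p_j\ne0\}. $$
Let $\tilde\Omega\subset(\C^*)^n$ be the inverse image of $\Omega$.
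On each component of $\Omega$, the value $e^\phi$ has a fixed position among the ordered $|v_i|$.
So $e^\Phi$ is semialgebraic on $\tilde\Omega$, and is defined over the real algebraic numbers.
By upper semicontinuity, it suffices to show that no point $p^0\in{\cal X}$ satisfies
$\liminf_{\tilde\Omega\ni p\to p^0}e^{\Phi(p)}=0$.

If there is such a point, there is one with algebraic coordinates.
The curve selection lemma \cite{BCR} gives a real analytic arc $\gamma$ with $\gamma(0)=p^0$ and
$\Phi(\gamma(t))\to-\infty$ as $t\downarrow0$.
Extend $\gamma$ holomorphically to a disc. Then $\Phi\circ\gamma$ is subharmonic.
Since a segment is not thin at its end point \cite[section 3.8]{ransford}, we get $\Phi(p^0)=-\infty$.

On the other hand, $(kN)!Z(k\beta;p^0)$ is the constant term of $f^k$, where
$f=x^{-\beta}(\sum p^0_jx^{a_j})^N$.
The columns are distinct, so the Newton polytope of $f$ contains $0$.
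Duistermaat and van der Kallen \cite{DK} proved that a Laurent polynomial with this property has a
positive power with nonzero constant term.
Applying this to the powers of $f$, we see that $Z(k\beta;p^0)\ne0$ for infinitely many $k$.
The numbers $(kN)!Z(k\beta;p^0)$ lie in a fixed number field, and their conjugates and denominators
are at most $e^{O(k)}$. Taking norms shows that the nonzero ones have modulus at least $e^{-O(k)}$.
Hence $\Phi(p^0)\ge\limsup\Phi_k(p^0)>-\infty$, a contradiction.

Now consider, on $(\C^*)^n$, the function
$$ \Phi(p)-\max\{u\cdot\log|p| \,|\, u\ge0,\ Au=\beta\}. $$
It equals the difference in item 3, and is invariant under $p_j\mapsto p_js^{a_j}$, $s\in\R_{>0}^d$.
By linear programming duality, this action moves any $p$ into the compact set
$$ \{p \,|\, \mbox{all }|p_j|\le1,\ \beta\mbox{ lies in the cone of the }a_j\mbox{ with }|p_j|=1\}\subset{\cal X}. $$
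There the maximum is zero and $\Phi$ is bounded.
Thus $\phi$ defines a bounded plurisubharmonic metric on the $\Q$-line bundle of $P$,
over a smooth toric compactification of $T$.
By \cite{BT}, its Monge--Amp\`ere measure gives no mass to pluripolar sets,
and its total mass is the degree $V$ of the bundle.
\qed

\medskip
{\it Remark} 2.
In one variable, the convergence of scaled logarithmic derivatives of polynomial solutions to branches
of an algebraic function is well known; see, for example, \cite{BBS}.
What we need in addition is item 3. It says that no mass is lost at the singular locus of the
$A$-hypergeometric system or at infinity.

\section{Independence of the Branches} \label{sec:branches}

\begin{proposition} \label{prop:indep}
In each case of Theorem \ref{th:main}, the functions $(1,y_1),\ldots,(1,y_R)$ of $z$ are linearly
independent over $\Q$. In case {\rm (c)}, their monodromy group is the symmetric group $\mathfrak S_R$.
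\end{proposition}

{\it Proof}\/.
A relation among the $(1,y_i)$ is the same as a relation among the $m^{(i)}$.

\smallskip
{\it Cases {\rm (a)} and {\rm (b)}.}
Put $\Pi=\PP\{m \,|\, Am\in\C\beta\}$. Its dimension is complementary to that of $X_z$.
It suffices to find $z_*\in T$ such that $X_{z_*}\cap\Pi$ has exactly one point with $Am=0$,
and such that $X_{z_*}$ is smooth and transversal to $\Pi$ there.
Indeed, as $z\to z_*$ exactly one branch then tends to infinity, while the others stay bounded.
So this branch has coefficient zero in any relation.
Since the covering is connected, all coefficients are zero.

In case (b), let $f=\sum p_jx^{a_j}$ be a generic point of the dual hypersurface.
It has exactly one singular point in the open orbit, an ordinary double point \cite[Chapter 1]{GKZ}.
The conormal vector $(x^{a_j})_j$ has no zero entry, so the equation of the dual hypersurface involves
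every $p_j$. Hence all $p_j$ are nonzero and no proper face polynomial of $f$ is singular.
Thus $m=(p_jx^{a_j})_j$ is the only point with $Am=0$.
A tangent vector has the form $\dot m={\rm diag}(m)A^Tv$, and its entries sum to $v\cdot Am=0$.
If $A\dot m=\tau\beta$, they also sum to $\tau N$, so $\tau=0$.
Then $v$ lies in the kernel of the Hessian $A\,{\rm diag}(m)A^T$, which gives $\dot m\in\C m$.

In case (a), $X_z$ consists of the tables $m_{ij}=p_{ij}s_it_j$.
Choose $p$ so that its leading $\ell_1\times\ell_1$ minor vanishes and no other minor, of any size, does.
If all marginal sums of $m$ vanish, the submatrix of $p$ on the supports of $s$ and $t$ has
nonzero left and right kernels. It must be the leading square submatrix.
So $m$ is unique up to scale. Moreover $pt=0$, all $s_i\ne0$, and
$$ t_j\ne0,\ (s^Tp)_j=0\quad(j\le\ell_1),\qquad t_j=0,\ (s^Tp)_j\ne0\quad(j>\ell_1). $$
A tangent vector has row sums $s_i(p\dot t)_i$ and column sums $t_j(\dot s^Tp)_j+\dot t_j(s^Tp)_j$.
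Suppose these form $\tau\beta$.
The first $\ell_1$ column sums add up to $\dot s^Tpt=0$, while those of $\beta$ are positive.
So $\tau=0$. It follows that $\dot t_j=0$ for $j>\ell_1$, and then $\dot s\in\C s$ and $\dot t\in\C t$.

\smallskip
{\it Case {\rm (c)}.}
We let $\beta$ vary and study
$$ \Theta:(\C^*)^n\to T\times\C^d,\qquad m\mapsto(m^\A,Am). $$
Up to a unit, its Jacobian is
$$ \Delta(m)=\det(A\,{\rm diag}(m)A^T)=\sum_{\#\sigma=d}\det(A_\sigma)^2\prod_{j\in\sigma}m_j. $$
This polynomial has degree one in each variable.
It is irreducible, since a factorization would divide the columns into two sets with complementary spans.
At a generic zero of $\Delta$, all its partial derivatives are therefore nonzero.
Hence the matrix has a one-dimensional kernel $\C v$, and $\partial\Delta/\partial m_j$ is a common
nonzero multiple of $(a_j\cdot v)^2\ne0$.
The kernel of $d\Theta$ is spanned by $g={\rm diag}(m)A^Tv\in{\rm Ker}\,A$.

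Conversely, generic $g\in{\rm Ker}\,A$ and $v\in\C^d$ give the zero $m_j=g_j/(a_j\cdot v)$ of $\Delta$.
If $\sum g_j(a_j\cdot v)^2$ vanished identically, the row space of $A$ would be closed under entrywise
multiplication. As it contains $(1,\ldots,1)$ and separates the columns, it would be $\C^n$,
contrary to $r\ge1$.
So generically $d\Delta(g)\ne0$, and $\Theta$ has a fold along $\Delta=0$.
The image of this locus is dense in an irreducible hypersurface ${\cal B}$, whose tangent hyperplane is
$g\cdot d\log p=v\cdot d\beta$.
This hyperplane determines $m$. So a generic point of ${\cal B}$ has only one ramification point above it.
Since $g\ne0$ and $v\ne0$, the hypersurface ${\cal B}$ dominates both $T$ and $\C^d$.

Let ${\cal C}\subset\C^d$ be the complement of the hyperplanes spanned by the facets of $\R_{\ge0}A$.
Over $T'\times{\cal C}$ no solution can tend to infinity or acquire a zero entry.
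So $\Theta$ is a covering over $(T'\times{\cal C})\setminus{\cal B}$, and small loops around ${\cal B}$
act by transpositions. Let $\Gamma_0$ be the normal subgroup they generate.
The group $\pi_1(T')\times\pi_1({\cal C})$ acts on the set of $\Gamma_0$-orbits.
Each factor acts transitively, because the generic fibers of $m\mapsto Am$ and of $m\mapsto m^\A$
are irreducible.

Let $\ell=0$ be a facet hyperplane. By connectedness at least two columns lie outside it,
so $\ell(Am)=0$ is a hypersurface in $(\C^*)^n$.
It differs from $\Delta=0$, as ${\cal B}$ dominates $\C^d$.
Thus $\Theta$ is a local isomorphism at its generic point, and a small loop around $\ell=0$ fixes a sheet.
A permutation that has a fixed point and commutes with a transitive group is the identity.
These loops normally generate $\pi_1({\cal C})$, so this group acts trivially on the $\Gamma_0$-orbits.
Hence there is only one orbit, and $\Gamma_0=\mathfrak S_R$.

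For $\beta$ outside a hypersurface, the monodromy group in $z$ is a normal subgroup of $\mathfrak S_R$,
by generic local triviality. It contains a transposition, since ${\cal B}$ dominates $\C^d$.
So it is $\mathfrak S_R$.
The relations among the $(1,y_i)$ form a subrepresentation of the irreducible representation on vectors
with sum zero. If it were nonzero, it would contain the false relation $y_1=y_2$.
\qed

\medskip
{\it Remark} 3.
The hypersurface ${\cal B}$ is a form of the logarithmic $A$-discriminant, for which
Goertz, Sturmfels and Telen \cite{GST} give a Horn uniformization and discuss the role of connectedness.
Recovering a critical point from a tangent hyperplane is the idea behind the classical
Horn uniformization \cite{GKZ}.

\section{Exponential Sums and the Number of Solutions} \label{sec:count}

At scale $1/k$, Lemma \ref{lm:normal} replaces $Y_k$ by an exponential sum $\sum c_ie^{y_i\cdot w}$.
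A particular sum may have few simple solutions.
We show that the independence of the exponents prevents such a loss on average.

Fix $y_1,\ldots,y_R\in\C^r$ and $\eta\in\PP^r$. For $w\in\C^r$ and $c\in\C^R$, put
$$ w*c=(e^{y_i\cdot w}c_i)_i,\qquad \pi(c)=\sum_ic_i\,(1,y_i). $$
The first formula defines an action of $\C^r$ on $\PP^{R-1}$.
Let $T_I\subset\PP^{R-1}$ be the torus of points with support $I$.
Call $I$ {\it spanning} if the $y_i$, $i\in I$, affinely span $\C^r$ over $\C$.
The union $O$ of the $T_I$ with $I$ spanning is open.

Let $\omega=dd^c\log\|c\|$ be the Fubini--Study form.
Define $J(c)$ to be the density at $w=0$, with respect to Lebesgue measure, of the pullback of
$\omega^r$ by $w\mapsto w*c$.
The function $J$ is continuous, depends only on the $|c_i|$, and is positive exactly on $O$.
Fix a continuous function $\rho\ge0$ on $\C^r$ with compact support and integral one, and put
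$$ W(c)=\sum_w\rho(w), $$
where $w$ runs over the simple solutions of $[\pi(w*c)]=\eta$.
Simple solutions are stable, so $W$ is lower semicontinuous.

\begin{lemma} \label{lm:exp}
Suppose that the vectors $(1,y_i)$ are linearly independent over $\Q$, and that $\eta$ lies on no
hyperplane spanned by $r$ of the points $[1:y_i]$.
Then every $\C^r$-invariant Radon measure $\tau$ on $O$ with $\int J\,d\tau<\infty$ satisfies
$\int W\,d\tau\ge\int J\,d\tau$.
\end{lemma}

{\it Proof}\/.
We treat each spanning $T_I$ separately.
Let $H$ be the closure of the image of $\C^r$ in the group $T_I$.
The restriction of $\tau$ is $H$-invariant, so it is an integral of Haar measures on cosets.
It suffices to prove
\begin{equation} \label{eq:coset}
 \int_HW(th)\,dh\ge\int_HJ(th)\,dh
\end{equation}
for every $t\in T_I$ for which the right side is finite.

Let $K$ be the convex hull of the $y_i$, $i\in I$. We first show that its real dimension is $r$.
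Suppose a face has real dimension $j<r$ and its complex affine span has dimension $j$.
The faces of dimension $j+1$ containing it together span the real affine hull of $K$.
So one of them leaves that complex span.
Starting from a vertex, we reach a face of real dimension $r$ whose set $I'$ of indices is spanning.
If this face is proper, choose $w_0$ such that ${\rm Re}(y\cdot w_0)$ is maximal on $K$ exactly there.
For $h$ in a compact neighborhood of the identity, the moduli of $(jw_0)*th$ converge as $j\to\infty$
to those of points of $T_{I'}$. So $J$ stays bounded below on infinitely many disjoint translates of
this neighborhood, and the right side of (\ref{eq:coset}) is infinite.

After a linear change of $w$, we may thus assume that the differences of the $y_i$, $i\in I$, are real.
(Both $J$ and $\rho$ change as densities.)
By Kronecker's theorem, $H$ contains the whole compact torus. Hence
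$$ H=\{[\,e^{{\rm Re}(y_i)\cdot x+\sqrt{-1}\,\psi_i}\,]_{i\in I} \,|\, x\in\R^r,\ \psi\in(\R/2\pi\Z)^I\}. $$
We take $dh=dx\,d\psi$, where $d\psi$ has mass one.
Then $J(th)$ is $r!/(2\pi)^r$ times the Hessian determinant of
$\frac12\log\sum|t_i|^2e^{2{\rm Re}(y_i)\cdot x}$.
The gradient of this function is a diffeomorphism onto the interior of ${\rm Re}\,K$. Therefore
\begin{equation} \label{eq:intJ}
 \int_HJ(th)\,dh=\frac{r!\,{\rm vol}(K)}{(2\pi)^r}.
\end{equation}

Next we show that the left side of (\ref{eq:coset}) is independent of $t$.
Put $q=\#I-1-r$. If $q=0$, then $H=T_I$ and this is clear.
Otherwise let $G_1,\ldots,G_q\in\R^I$ be a basis of the relations among the $(1,y_i)$, and put
$g_l=G_l\cdot\log c$.
Locally the $\C^r$-orbits are the fibers of $(g_1,\ldots,g_q)$.
The coset $tH$ is given by ${\rm Re}\,g_l=b_l$, where $b_l=G_l\cdot\log|t|$.
Let $L$ be the set of points of $\{c\in T_I \,|\, [\pi(c)]=\eta\}$ at which this manifold is
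transversal to the orbits.
It is Zariski open in a projective space of dimension $q$, and the $g_l$ are local coordinates on it.
The change of variables formula for $\C^r\times(L\cap tH)\to tH$, $(w,c)\mapsto(-w)*c$, gives
$$ \int_HW(th)\,dh=C\int_{L\cap tH}\Bigl|\bigwedge_l d\,{\rm Im}\,g_l\Bigr|
 =C'\int_L\bigwedge_l dd^cu_l, $$
where $C,C'$ do not depend on $t$ and
$$ u_l=\max(G_l^+\cdot\log|c|,\ G_l^-\cdot\log|c|+b_l). $$
If $L$ is empty, the integral is zero for every $t$.
Otherwise the $dd^cu_l$ are closed positive currents on that projective space,
and their potentials are locally bounded on $L$.
For such currents, the mass of the product on the Zariski open set $L$ does not change when the
potentials are changed by bounded functions \cite[Theorem 1.16]{BEGZ}.
Changing $t$ is a change of this kind.

We may therefore take $t_i=e^{-s\kappa_i}$ and let $s\to\infty$.
Choose the heights $\kappa_i$ generic, so that they induce a regular triangulation of $K$.
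For each of its $r$-simplices $\sigma$ there is a point $x_\sigma$ at which
${\rm Re}(y_i)\cdot x-\kappa_i$ is maximal exactly for $i\in\sigma$, and these points are distinct.
If we substitute $sx_\sigma+x$ for $x$, then $th$ converges to the point
$[e^{{\rm Re}(y_i)\cdot x+\sqrt{-1}\,\psi_i}]_{i\in\sigma}$ of $T_\sigma$.

By the hypothesis on $\eta$, exactly one point of $T_\sigma$ is mapped to $\eta$.
So for $c\in T_\sigma$ the solutions $w$ are simple, and form a translate of a lattice in
$\sqrt{-1}\,\R^r$ of covolume $(2\pi)^r/(r!\,{\rm vol}(\sigma))$.
The integral of $W\,dx\,d\psi$ over these limit points is thus $r!\,{\rm vol}(\sigma)/(2\pi)^r$.
By lower semicontinuity and Fatou's lemma, the left side of (\ref{eq:coset}) is at least the sum of
these numbers, which is (\ref{eq:intJ}).
\qed

\medskip
{\it Proof of Theorem \ref{th:main}}\/.
For each set of $r$ branches $[1:y_i]$ that are generically independent, intersect the hyperplanes they
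span as $z$ varies. Let ${\cal E}$ be the union of these finitely many linear subspaces.
By analytic continuation, it does not depend on the ball on which the branches are taken.
Each $y_i$ is an open map, so none of the hyperplanes is constant.
Hence ${\cal E}$ has codimension at least two.

Let $\eta_k\to\eta\notin{\cal E}$ and put $\nu_k=k^{-r}\sum_{z\in\Sigma_k}\delta_z$.
By Proposition \ref{prop:upper} and Theorem \ref{th:complex},
$$ \nu_k(T)\le D_k/k^r\le V=\mu(T). $$
It therefore suffices to show that every vague limit $\nu$ of a subsequence satisfies $\nu\ge\mu$.
Suppose that this fails.

\smallskip
{\it Step 1: localization.}
By the differentiation theorem for measures, $d\nu/d\mu<1$ on a set of positive $\mu$-measure.
The measure $\mu$ gives no mass to countable unions of proper analytic subsets.
By Proposition \ref{prop:indep}, we can choose a point $z_0=e^{\lambda_0}\in T^\circ$ of this set such that
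the $y_i(z_0)$ and $\eta$ satisfy the hypotheses of Lemma \ref{lm:exp}, and such that every subset
of the $(1,y_i)$ has constant rank near $z_0$.
We define $*,\pi,O,J,W$ with the exponents $y_i(z_0)$.

There are $\varepsilon>0$ and smooth functions $\chi_j\ge0$, with supports shrinking to $z_0$, such that
$\int\chi_jd\mu=1$ and $\int\chi_jd\nu<1-\varepsilon$.
Regard the vector $c$ of Lemma \ref{lm:normal} as a map from a small ball to $\PP^{R-1}$, and put
$$ \omega_k=c^*\omega,\qquad h_k=\omega_k+\sqrt k\,dd^c\|\lambda\|^2 . $$
By (\ref{eq:unif}) and the continuity of the Monge--Amp\`ere operator under uniform limits,
both $k^{-r}\omega_k^r$ and $k^{-r}h_k^r$ converge to $\mu$. In particular their masses are locally bounded.
We choose $k=k_j$ in the subsequence so large that, as $j\to\infty$,
\begin{equation} \label{eq:choice}
\begin{gathered}
 k^{-r}\!\int\chi_j\omega_k^r\to1,\qquad k^{-r}\!\int\chi_jh_k^r\to1,\\
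 k^{-1/4}\sup\|d\chi_j\|\to0,\qquad \int\chi_jd\nu_k<1-\varepsilon .
\end{gathered}
\end{equation}

\smallskip
{\it Step 2: the limit is carried by $O$.}
Define positive currents of bidimension $(r,r)$ on $\PP^{R-1}$ by
$\langle S_j,\gamma\rangle=k^{-r}\int\chi_j\,c^*\gamma$.
After passing to a subsequence, they converge to a current $S$ of mass one.
With respect to the metric $h_k$, pullbacks by $c$ of bounded forms are bounded,
while $d\lambda$ has norm $O(k^{-1/4})$. Hence
$$ \langle S_j,d\gamma\rangle=-k^{-r}\int d\chi_j\wedge c^*\gamma\to0, $$
and $S$ is closed.

Fix $I$, and let $U_I=\{c \,|\, c_i\ne0\mbox{ for }i\in I\}$.
A complex relation $\sum_{i\in I}e_i(1,y_i(z_0))=0$ defines the form $\alpha=\sum_{i\in I} e_i\,dc_i/c_i$ on $U_I$.
By the constancy of ranks, the relation extends to a holomorphic relation $e(z)$ with support in $I$.
While $c$ stays in a compact subset of $U_I$, equation (\ref{eq:n2}) gives
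$$ c^*\alpha=\sum_{i\in I}(e_i-e_i(z))\frac{dc_i}{c_i}+O(1)\,d\lambda . $$
The coefficients $e_i-e_i(z)$ have sum zero, and tend to zero on the support of $\chi_j$.
So the $h_k$-norm of $c^*\alpha$ tends to zero there, and $S\wedge\alpha=0$ on $U_I$.

By the Skoda--El Mir theorem and the support theorem \cite[Chapter III, section 2]{demailly},
the part of $S$ carried by the submanifold $T_I\subset U_I$ is a closed positive current on $T_I$.
If $I$ is not spanning, the forms $\alpha$ span a subbundle of the cotangent bundle of $T_I$ of corank
less than $r$. Every $(r,r)$-form on $T_I$ is then a sum of multiples of them, so this part of $S$ is zero.
We conclude that the probability measure $S\wedge\omega^r$ is carried by $O$.

\smallskip
{\it Step 3: an invariant measure.}
Let $\lambda\to\lambda_0$ and let $w$ be bounded.
Gronwall's inequality with (\ref{eq:n2}), and then (\ref{eq:n1}), give uniformly
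\begin{equation} \label{eq:micro}
\begin{split}
 c(\lambda+w/k)&=w*c(\lambda)+o(\|c(\lambda)\|),\\
 (Y_k,\theta Y_k/k)(\lambda+w/k)&=\pi(w*c(\lambda))+o(\|c(\lambda)\|).
\end{split}
\end{equation}
These estimates are holomorphic in $w$ and may be differentiated.
Writing $|d\lambda|$ for Lebesgue measure on $\C^r$, we obtain
\begin{equation} \label{eq:density}
 \omega_k^r=k^{2r}\bigl(J(c(\lambda))+o(1)\bigr)|d\lambda| .
\end{equation}
Let $\tau_j$ be the image under $c$ of $k^r\chi_j|d\lambda|$.
By (\ref{eq:density}), $\tau_j$ converges vaguely on $O$ to $\tau=(S\wedge\omega^r)/J$.
Step 2 shows that $\int J\,d\tau=1$.

Let $f$ be continuous with compact support in $O$, and fix $w$.
By (\ref{eq:micro}) and a translation of $\lambda$,
$$ \int f(w*c)\,d\tau_j=k^r\int\chi_j(\lambda-w/k)f(c(\lambda))\,|d\lambda|+o(1). $$
By (\ref{eq:density}), the set of $\lambda$ near $\lambda_0$ with $f(c(\lambda))\ne0$ has measure $O(k^{-r})$.
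So, by (\ref{eq:choice}), replacing $\chi_j(\lambda-w/k)$ by $\chi_j(\lambda)$ changes the integral by $o(1)$.
Thus $\tau$ is invariant, and Lemma \ref{lm:exp} gives $\int W\,d\tau\ge1$.

\smallskip
{\it Step 4: counting.}
Since $W$ is lower semicontinuous, there is a continuous $f\ge0$ with compact support in $O$ such that
$f<W$ on this support and $\int f\,d\tau>1-\varepsilon/2$.
By (\ref{eq:micro}), compactness, and the stability of simple solutions, for large $j$ and all
$\lambda$ in the support of $\chi_j$ we have
$$ \sum_{e^{\lambda'}\in\Sigma_k}\rho(k(\lambda'-\lambda))\ge f(c(\lambda)). $$
Integrate this against $k^r\chi_j|d\lambda|$.
By (\ref{eq:choice}), the left side becomes $\int\chi_jd\nu_k+o(1)\le1-\varepsilon+o(1)$.
The right side tends to $\int f\,d\tau$. This is a contradiction, so $\nu\ge\mu$.

\smallskip
It remains to show that ${\cal E}$ is empty in case (c).
Steps 1 and 2, without the condition on $\nu$, show that $O\ne\emptyset$ at $\mu$-almost every point.
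So some $r+1$ branches are generically independent.
The monodromy group is $\mathfrak S_R$. Hence a point of ${\cal E}$ would lie on all the $r+1$ hyperplanes
spanned by $r$ of these branches, which have no common point.
\qed

\medskip
{\it Remark} 4.
That volumes govern the mean number of zeros of generic exponential sums goes back to work such as
Kazarnovskii's \cite{kazarnovskii}.
The limit current in Step 2 is modeled on the currents directed by a foliation that are used by
McQuillan \cite{mcquillan}.
Our argument gives no rate of convergence.
It uses (a), (b) or (c) only through Proposition \ref{prop:indep},
and we do not know whether the exceptional hypersurface in (c) is needed for $D_k\sim Vk^r$.

\section{Galois Group of the Conditional MLE} \label{sec:galois}

The conditional MLE, as a function of $\eta$, is a branch of the inverse of $M_k$.
Let $\Gamma_k$ be the monodromy group of $M_k$, which is the Galois group of the conditional likelihood
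equations over $\C(\eta)$.

\begin{theorem} \label{th:galois}
Under the assumptions of Theorem \ref{th:main}, for large $k$ the group $\Gamma_k$ has an alternating
composition factor whose degree tends to infinity with $k$.
Consequently, for any fixed $B$ and all large $k$, the conditional MLE cannot be obtained from $\eta$
by rational operations, radicals, and the solution of algebraic equations of degree at most $B$.
\end{theorem}

{\it Proof}\/.
Choose a projective line in $\PP^r$ that is disjoint from ${\cal E}$.
By Theorem \ref{th:main} and compactness, the fibers of $M_k$ over this line have $(1-o(1))D_k$ simple points,
uniformly.
The space $\PP^r$ is simply connected, so $\Gamma_k$ is generated by the conjugates of small loops around
finitely many irreducible hypersurfaces.
Each of them meets the line. Near a point of intersection, $(1-o(1))D_k$ branches of the inverse are
holomorphic, and a small loop taken there fixes them.
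Thus $\Gamma_k$ is generated by permutations which move a fraction $o(1)$ of the sheets.

The group $\Gamma_k$ is transitive. Pass to its primitive action on a system of maximal proper blocks.
Some generator acts nontrivially, and it still moves only a fraction $o(1)$ of the blocks.
We use the following theorem of Liebeck and Saxl \cite{LS}.
If a nonidentity element of a primitive group moves fewer than one third of the points,
then the group lies between $\mathfrak A_h^{\,l}$ and $\mathfrak S_h\wr\mathfrak S_l$ for some $h\ge5$,
acting on $l$-tuples of subsets of a fixed size of $\{1,\ldots,h\}$.
In such an action every nonidentity element moves at least a fraction $2^{-h}$ of the points.
Hence $h\to\infty$.

For a tower of radical extensions and extensions of degree at most $B$, every composition factor of the
Galois group of the normal closure is cyclic or has order at most $B!$.
This proves the last assertion.
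\qed

\medskip
The equations (\ref{eq:ips}) have degree $R$ for every $k$.
So, in the cases of Theorem \ref{th:main} and for large $k$, no finite combination of radicals and exact
solutions of the IPS equations inverts the moment map.

\begin{thebibliography}{99}
\bibitem{ABB} C.~Am\'endola, N.~Bliss, I.~Burke, C.~R.~Gibbons, M.~Helmer, S.~Ho\c{s}ten, E.~D.~Nash,
J.~I.~Rodriguez, D.~Smolkin, The maximum likelihood degree of toric varieties,
J. Symbolic Comput. 92 (2019).
\bibitem{BT} E.~Bedford, B.~A.~Taylor, A new capacity for plurisubharmonic functions, Acta Math. 149 (1982).
\bibitem{bernstein} D.~N.~Bernstein, The number of roots of a system of equations, Funct. Anal. Appl. 9 (1975).
\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F.~Roy, {\it Real Algebraic Geometry}, Springer, 1998.
\bibitem{BBS} J.~Borcea, R.~B{\o}gvad, B.~Shapiro, Homogenized spectral problems for exactly solvable operators:
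asymptotics of polynomial eigenfunctions, Publ. RIMS 45 (2009).
\bibitem{BEGZ} S.~Boucksom, P.~Eyssidieux, V.~Guedj, A.~Zeriahi, Monge--Amp\`ere equations in big cohomology
classes, Acta Math. 205 (2010).
\bibitem{CHKS} F.~Catanese, S.~Ho\c{s}ten, A.~Khetan, B.~Sturmfels, The maximum likelihood degree,
Amer. J. Math. 128 (2006).
\bibitem{demailly} J.-P.~Demailly, {\it Complex Analytic and Differential Geometry}, online book, 2012.
\bibitem{DK} J.~J.~Duistermaat, W.~van der Kallen, Constant terms in powers of a Laurent polynomial,
Indag. Math. 9 (1998).
\bibitem{GKZ} I.~M.~Gelfand, M.~M.~Kapranov, A.~V.~Zelevinsky, {\it Discriminants, Resultants, and
Multidimensional Determinants}, Birkh\"auser, 1994.
\bibitem{GST} M.~Goertz, B.~Sturmfels, S.~Telen, The logarithmic $A$-discriminant, arXiv:2610.29204.
\bibitem{kazarnovskii} B.~Ya.~Kazarnovskii, On the zeros of exponential sums, Soviet Math. Dokl. 23 (1981).
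\bibitem{LS} M.~W.~Liebeck, J.~Saxl, Minimal degrees of primitive permutation groups, with an application to
monodromy groups of covers of Riemann surfaces, Proc. London Math. Soc. 63 (1991).
\bibitem{mcquillan} M.~McQuillan, Diophantine approximations and foliations, Publ. Math. IH\'ES 87 (1998).
\bibitem{ransford} T.~Ransford, {\it Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{TKT} N.~Takayama, S.~Kuriki, A.~Takemura, $A$-hypergeometric distributions and Newton polytopes,
Adv. in Appl. Math. 99 (2018), arXiv:1510.02269.
\end{thebibliography}

\end{document}
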